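# Finding Short Paths on Polytopes of Small Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every NP search problem, and hence every problem in TFNP, reduces to finding a path of length $m^{1-\varepsilon}$ on a simple polytope with $m$ facets and diameter at most $m^{\varepsilon}$. This answers a question of Black and Steiner. If the polynomial Hirsch conjecture is false, as has recently been reported, then $m^{1-\varepsilon}$ can be replaced by any polynomial, using a reduction of subexponential size. Under subexponential hardness of NP, no efficient pivot rule is then polynomial even on polytopes that satisfy the Hirsch bound. These results follow from a simulation theorem: graphs of simple polytopes can simulate any graph described by a circuit, for almost as many steps as the diameter of a polytope can be long. Under a circuit lower bound hypothesis, we also deduce that the distance and diameter problems lie in the polynomial hierarchy if and only if diameters are polynomial in the encoding length.

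## 1. Introduction

The simplex method can be slow for two reasons. The feasible region may have no short path to the optimum, or it may have short paths that no efficient pivot rule finds. The first obstacle is the subject of the **polynomial Hirsch conjecture**, which asserts that the diameter of a polytope is polynomial in its number $m$ of facets. In dimension $d$, Kalai and Kleitman [17] proved the bound $m^{2+\log d}$, and Santos [22] refuted Hirsch's bound $m-d$. Baligács, Disser and Mosis [3] report that the polynomial conjecture has now been disproved too. We have not seen that disproof, so we state it as a hypothesis wherever we use it.

This paper concerns the second obstacle. Computing the diameter of a polytope is NP-hard [13, 21] and even $\Pi_2^p$-hard [24]. Shortest paths are hard to approximate [7, 8, 25], but these results concern matching polytopes, on which paths of linear length are easy to find. Particular pivot rules can be hard to predict [1, 10, 12], which does not constrain other rules. For **simple** polytopes, where edges correspond exactly to pivots, Black and Steiner [6] and Dorfer [11] proved that distances are NP-hard. Black and Steiner also proved this for monotone distances and for the diameter, settling a problem of Kaibel and Pfetsch [16].

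Black and Steiner point out that such reductions make the *existence* of a short path hard to decide. Their final question is whether *finding* a short path can be TFNP-hard on a simple polytope where short paths are known to exist. We study a demanding version, in which short paths exist between all pairs of vertices. We write $d_P$ for distance in the graph of $P$. A path is **monotone** if the objective increases along each edge.

> **$(\varepsilon,C)$-Short Path**
>
> **Input:** A simple polytope $P$ with $m$ facets, given by rational inequalities, an objective $c$ with unique maximizer $v$, and a vertex $u$.
>
> **Promise:** $\operatorname{diam}(P)\le m^\varepsilon$, and some monotone path from $u$ to $v$ has length at most $m^\varepsilon$.
>
> **Task:** Find any path from $u$ to $v$ of length at most $m^C$.

An NP search problem **reduces** to this problem if its instances can be mapped to inputs so that solvable instances satisfy the promise, and every valid path can be converted to a solution. Both maps must take polynomial time. For a problem in TFNP every instance is solvable, so every polytope produced has small diameter. Our first result is unconditional.

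**Theorem 1.1.** *For every $0<\varepsilon<1/2$, every NP search problem reduces to $(\varepsilon,1-\varepsilon)$-Short Path. In particular, this problem is TFNP-hard.*

Our second result allows paths of any polynomial length.

**Theorem 1.2.** *Suppose that the polynomial Hirsch conjecture is false, and let $0<\varepsilon<1\le C$.*

*(a) If $(\varepsilon,C)$-Short Path has a polynomial time algorithm, then for every $\gamma>0$, every NP search problem is solved by circuits of size $2^{O(n^\gamma)}$ for infinitely many input lengths $n$.*

*(b) Suppose moreover that for each fixed $k$ and all large $M$, one can construct in time polynomial in $M$ a polytope with at most $M$ facets and two vertices at distance at least $M^k$. Then every NP search problem reduces to $(\varepsilon,C)$-Short Path.*

Part (a) needs no information about the counterexamples, not even their encoding length. The hypothesis is necessary for reductions of this kind: if paths of length $m^C$ always existed, they would decode to solutions of unsolvable instances.

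**Corollary 1.3.** *Suppose that the polynomial Hirsch conjecture is false, and that some NP search problem needs circuits of size $2^{n^{\Omega(1)}}$ for all large $n$. Then, for every $0<\varepsilon<1$, no pivot rule computable in polynomial time takes $m^{O(1)}$ pivots on all linear programs satisfying the promise above.*

The polytopes in this corollary can be taken to satisfy the Hirsch bound. Thus large diameter is not the only obstruction to a polynomial pivot rule.

Our third result concerns the decision problems of [6]. Given a simple polytope and a number $k$ in binary, **Distance**, **Pivot-Distance** and **Diameter** ask whether a distance, a monotone distance to the optimum, or the diameter is at most $k$. We compare them with a generic problem.

> **$T$-Reachability**
>
> **Input:** A circuit of size $n$ computing the arcs of a directed graph on bit strings, vertices $s,t$, and a positive integer $k\le T(n)$.
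>
> **Decision:** Is there a directed path of length at most $k$ from $s$ to $t$?

This problem expresses nondeterministic computation in polynomial space and about $T$ steps. Let $\Delta(L)$ be the largest diameter of a simple polytope of encoding length at most $L$. An instance of Distance is a reachability question of size $L^{O(1)}$ in which only lengths up to $\Delta(L)$ matter. The converse holds up to polynomial factors.

**Theorem 1.4.** *There is a constant $a$ such that, for $T(n)=\Delta(n)/n^a$, $T$-Reachability reduces by polynomial size circuits to each of Distance, Pivot-Distance and Diameter.*

**Corollary 1.5.** *Assume that for every $j$, some language decidable in linear space needs circuits with $\Sigma_j^p$-oracle gates of size $2^{\Omega(n)}$ for all large $n$. Then the following are equivalent:*

1. *$\Delta$ is bounded by a polynomial.*
2. *Distance is in NP.*
3. *Diameter is in $\Pi_2^p$.*
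4. *Distance or Diameter is in the polynomial hierarchy.*

Simplicity of the input is treated here as a promise. The assumption is of the kind used in derandomization [20].

All these statements follow from one construction. A **succinct graph** of size $S$ is an undirected graph on $\{0,1\}^q$ whose adjacency relation is computed by a circuit of size $S\ge 2q$. A **wall** is a full-dimensional rational polytope $W\subseteq\mathbb R^e$, $e\ge2$, with two marked vertices $w_0,w_1$. We denote its number of facets by $M$ and put $D=d_W(w_0,w_1)$. Let $\rho=\log M$ if $W$ is a polygon and $M$ is a power of two, and let $\rho=M$ otherwise. Logarithms have base two.

**Theorem 1.6.** *Given a succinct graph $G$ of size $S$, vertices $s\ne t$, and a wall, one can construct in polynomial time a simple polytope $P$, a vertex $u$, and an objective with unique maximizer $v$, such that the following hold with $\kappa=(S\rho)^{O(1)}$.*

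*(a) $P$ has at most $\kappa M$ facets.*

*(b) Both $\operatorname{diam}(P)$ and the monotone distance from $u$ to $v$ are at most $\kappa\, d_G(s,t)$.*

*(c) Any path from $u$ to $v$ of length $\ell<D$ can be converted in polynomial time to a walk from $s$ to $t$ in $G$ of length at most $\ell$.*

The idea is to store each bit in a bipyramid over $W$. Changing a bit along the equator takes $D$ steps, while changing it through an apex takes two. One extra inequality cuts off an apex unless certain other bits have prescribed values, so the apex acts as a door. Doors can evaluate circuits, much as in the constraint logic of Hearn and Demaine [14].

The main difficulty is the diameter bound in (b). Bits can be stranded halfway along their equators, keeping one another's doors closed. We therefore take several copies of the simulation and give each a master door, controlled by the earlier copies as in the Chinese rings puzzle. With a path from $s$ to $t$, one can repair any state quickly, copy by copy. Without one, the puzzle takes exponentially many moves. This step links distance to diameter, which is the role of the cyclic silos in [6].

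Section 2 builds the doors. Section 3 restores simplicity by the mechanism behind the rock extensions of Kaibel and Kukharenko [15], and obtains monotonicity from a Klee–Minty cube. Section 4 proves Theorem 1.6, and Section 5 derives the other results.

## 2. Doors

Fix a wall. After a translation and a rescaling of rows, $W=\{y: Ay\le\mathbf 1\}$.

A **door system** has $R$ **registers**. A **state** assigns a vertex of $W$ to each register, and it is **Boolean** if it uses only $w_0$ and $w_1$. The **condition** $(j,b)$ says that register $j$ is at $w_b$. Each register $i$ has two **doors** $\mathcal D_i^+$ and $\mathcal D_i^-$, which are sets of conditions on registers other than $i$. A door is **open** if all its conditions hold. There are two kinds of moves:

- A **step** moves one register along an edge of $W$.
- A **jump** moves a register with an open door to any vertex of $W$.

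To realize these moves on a polytope, we start from the bipyramid
$$\widehat W=\{(y,z)\in\mathbb R^{e+1}: Ay\le(1-z)\mathbf 1,\ Ay\le(1+z)\mathbf 1\},$$
whose apexes are $(0,\pm1)$. For each proper face $F$ of $W$, the set $F\times\{0\}$ and its convex hull with either apex are faces of $\widehat W$.

For $b\in\{0,1\}$, let $g_b$ be the average of the rows of $A$ that are tight at $w_b$. Then $1-g_b^\top y$ is nonnegative on $\widehat W$ and vanishes only at $(w_b,0)$. Let $\Lambda\ge1$ be the largest value of these two functions on $W$. Note that $|g_b^\top y|\le\Lambda$ on $W$. For $x=(y_i,z_i)_{i\in[R]}\in\widehat W^R$, put
$$\lambda_i^\pm(x)=\frac1{8R\Lambda}\sum_{(j,b)\in\mathcal D_i^\pm}\bigl(1-g_b^\top y_j\bigr).$$
A door has at most $2R$ conditions, so $0\le\lambda_i^\pm\le1/4$. The **door polytope** is
$$P^0=\{x\in\widehat W^R:\ -1+\lambda_i^-(x)\le z_i\le1-\lambda_i^+(x)\text{ for all }i\}.$$
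It is defined by $2RM$ register inequalities and $2R$ door inequalities, and the origin is an interior point.

Let $x\in P^0$. If register $i$ is at an apex, then the corresponding door inequality is tight and $\lambda_i^\pm(x)=0$. Hence
$$(y_j,z_j)=(w_b,0)\quad\text{for every condition }(j,b)\text{ of that door.}\tag{1}$$
If register $i$ is not at an apex, put $h_i=1-|z_i|$ and $\omega_i=y_i/h_i\in W$, and let $F_i$ be the smallest face of $W$ containing $\omega_i$. We call such a register **flat** if $z_i=0$, **pressed** if one of its door inequalities is tight, and **loose** otherwise. These cases are disjoint, since a pressed register has $|z_i|\ge3/4$.

The next lemma shows that the door inequalities create no unintended shortcuts.

**Lemma 2.1.** *The smallest face of $P^0$ containing $x$ has dimension at least the number of loose registers plus $\sum_i\dim F_i$, where the sum runs over the registers that are not at an apex.*

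*Proof.* Choose a vector $\xi_i$ parallel to $F_i$ for each register not at an apex, and a number $\theta_i$ for each loose register. Put $\theta_i=0$ for flat registers. The values $\theta_i$ for pressed registers are determined below. Consider the direction
$$\dot y_i=\xi_i+\theta_i\omega_i,\qquad \dot z_i=-\operatorname{sgn}(z_i)\,\theta_i,$$
with $\dot y_i=0$ and $\dot z_i=0$ for registers at an apex.

Away from the apexes, a tight register inequality reads $A_ry_i=h_i$. It implies $A_r\omega_i=1$ and $A_r\xi_i=0$. Both sides therefore change at rate $\theta_i$, and the inequality stays tight.

For a register at an apex, (1) shows that every register named by its tight door is flat, with $F_j$ a single point. Those registers do not move, so this door inequality stays tight.

The tight door $\mathcal D$ of a pressed register $i$ stays tight exactly when
$$\theta_i=-\frac1{8R\Lambda}\sum_{(j,b)\in\mathcal D}g_b^\top\dot y_j .$$
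These equations form a square linear system in the pressed $\theta_i$. On each right-hand side, the absolute values of the coefficients of the unknowns sum to at most $1/4$. So there is a unique solution, and it depends linearly on the chosen parameters.

We obtain a linear map from the parameters to directions that preserve all tight inequalities. It is injective, since $\dot z_i$ determines $\theta_i$ and then $\dot y_i$ determines $\xi_i$. ∎

Each state $\sigma$ gives a vertex $x(\sigma)=(\sigma_i,0)_{i\in[R]}$ of $P^0$.

**Lemma 2.2.** *If $\sigma$ and $\sigma'$ differ by a jump, then $d_{P^0}(x(\sigma),x(\sigma'))\le2$. Every vertex of $P^0$ is within distance $R$ of some $x(\sigma)$.*

*Proof.* For a jump, move the register to the apex of its open door and then to its new position. Both segments are edges of $\widehat W^R$ contained in $P^0$, so they are edges of $P^0$.

Now let $x$ be any vertex. By Lemma 2.1, no register is loose and every $\omega_i$ is a vertex of $W$. Put $\sigma_i=\omega_i$, choosing $\sigma_i$ arbitrarily for registers at an apex. Choose signs $\tau_i$ with $\tau_iz_i\ge0$. The points $(h_i\sigma_i,\tau_i(1-h_i))_{i\in[R]}$ with $h\in[0,1]^R$ form a face of $\widehat W^R$. Its intersection with $P^0$ is the face
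$$F=\{h\in[0,1]^R: h_i\ge\lambda_i^{\tau_i}(h)\text{ for all }i\}.$$

For $J\subseteq[R]$, consider the equations $h_i=1$ for $i\in J$ and $h_i=\lambda_i^{\tau_i}(h)$ for $i\notin J$. Their right-hand sides define an affine map of $[0,1]^R$ into itself, with Lipschitz constant at most $1/4$ in the maximum norm. The equations are therefore independent, and their solution $h^J$ is a vertex of $F$.

The vertices $h^J$ and $h^{J\cup\{i\}}$ share $R-1$ independent tight inequalities, so they are equal or adjacent. Finally, $x=h^J$ when $J$ is its set of flat registers, and $x(\sigma)=h^{[R]}$. ∎

**Lemma 2.3.** *Let $\sigma,\sigma'$ be Boolean states. A walk of length $\ell<D$ from $x(\sigma)$ to $x(\sigma')$ on $P^0$ can be converted in polynomial time to a sequence of jumps from $\sigma$ to $\sigma'$ through Boolean states, in which each register jumps at most $\ell$ times.*

*Proof.* Say that a state *represents* a vertex $x$ if it equals $\omega_i$ on each register not at an apex. By (1), every register at an apex has an open door in every state representing $x$. So any two such states are connected by jumps, with at most one jump per register.

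Apply Lemma 2.1 to the midpoint of an edge of $P^0$. At most one of its faces $F_i$ is an edge, and the others are vertices. At either endpoint, register $i$ is at an apex or has $\omega_i\in F_i$. A register at an apex at the midpoint is there at both endpoints. The endpoints therefore have representatives that are equal or differ by one step.

Combining these observations gives a sequence of moves from $\sigma$ to $\sigma'$ with at most $\ell$ steps and at most $\ell$ jumps per register.

For each register, cut this sequence at its own jumps. Within a piece, the register takes fewer than $D$ steps, so it visits at most one of $w_0,w_1$. Replace its position throughout the piece by the one it visits, or by $w_0$ if it visits neither. Now registers change only at their jumps. Every condition that held at some moment still holds at that moment, so all jumps remain legal. The first and last states are unchanged. ∎

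## 3. Simplicity and Monotonicity

The door polytope is degenerate, and a perturbation splits each vertex into a cluster. We need clusters of small diameter, even at an apex over a wall of large diameter. A lexicographic perturbation achieves this. It is dual to the placing triangulation [9], and the descent below adapts the idea behind the diameter bound for rock extensions [15].

Let $P^0=\{x\in\mathbb R^d:a_k^\top x\le b_k,\ k\in[m]\}$ be any full-dimensional polytope with integral data. Let $\Theta$ bound the absolute values of all subdeterminants of the matrix with rows $(a_k,b_k)$. Put $\eta=1/(\Theta+2)$ and $\eta_k=\eta^{m+1-k}$, and define
$$Q=\{x:a_k^\top x\le b_k+\eta_k,\ k\in[m]\}.$$
Using Hadamard's bound for $\Theta$, we can compute $Q$ in polynomial time.

For a basis $B\subseteq[m]$, write $a_k=\sum_{i\in B}\alpha_{ki}a_i$. The slack of $k\notin B$ at the perturbed basic solution is
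$$s_k=s_k^0+\eta_k-\sum_{i\in B}\alpha_{ki}\eta_i,\tag{2}$$
where $s^0_k$ is the unperturbed slack. Multiplied by the determinant of the basis, this is a nonzero polynomial in $\eta$ with integer coefficients of absolute value at most $\Theta$. Hence $s_k$ has the sign of its *dominant term*, the nonzero term of lowest degree.

It follows that $Q$ is simple, and that each feasible basis of $Q$ is feasible for $P^0$. This defines a map $\pi$ from the vertices of $Q$ to those of $P^0$.

Fix a vertex $x$ of $P^0$, with set $I$ of tight indices. Call $j\in I$ **dependent** if $a_j$ is spanned by the earlier rows in $I$. The other indices of $I$ form a basis $B_x$.

**Lemma 3.1.** *Let $B\ne B_x$ be the basis of a vertex in $\pi^{-1}(x)$, and let $j$ be its largest dependent index.*

*(a) The rows in $B\cap[j]$ span those in $I\cap[j]$, and $\alpha_{kj}\le0$ for all $k\in I$ with $k<j$.*

*(b) In the pivot on $Q$ that removes $j$, the entering index $k$ satisfies $k\in I$, $k<j$ and $\alpha_{kj}<0$.*

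*Proof.* The indices of $B$ above $j$ are not dependent, and $I$ has exactly $d-\operatorname{rank}(I\cap[j])$ such indices. Since $B$ is a basis, it contains all of them, and $B\cap[j]$ spans $I\cap[j]$. For $k\in I\setminus B$ with $k<j$, a nonzero term $-\alpha_{kj}\eta_j$ is then dominant in (2). Feasibility gives (a).

As $j$ is dependent, some $k_0\in I$ with $k_0<j$ has $\alpha_{k_0j}\neq0$, and so $\alpha_{k_0j}<0$. The entering index $k$ has $\alpha_{kj}<0$. After the pivot, the slack of $k_0$ is
$$s_{k_0}-\frac{\alpha_{k_0j}}{\alpha_{kj}}\,s_k .$$
The polynomial $s_{k_0}$ involves only $\eta_1,\dots,\eta_j$. If $k\notin I$, then $s_k$ has a positive constant term. If $k\in I$ and $k>j$, then $a_k$ is spanned by earlier rows of $B$, so $s_k$ has dominant term $\eta_k$. In both cases the new slack of $k_0$ would be negative. This proves (b). ∎

Repeating this pivot gives a path inside $\pi^{-1}(x)$ that ends at $B_x$. We call it a **descent**. Its leaving indices decrease strictly, so it has length at most $m$.

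**Lemma 3.2.** *The map $\pi$ is surjective and sends adjacent vertices to equal or adjacent vertices. If all descents have length at most $r$, then*
$$\operatorname{diam}(Q)\le(2r+1)(\operatorname{diam}(P^0)+1).$$

*Proof.* Adjacent bases share $d-1$ independent rows, so their images are equal or adjacent. For the other claims, it suffices to show that every edge $[x,x']$ of $P^0$ is the image of an edge of $Q$.

If a vertex of $Q$ maximizes an objective, then the objective lies in the cone of its basis, so its image maximizes the objective on $P^0$. Choose $c$ whose maximizers on $P^0$ form $[x,x']$, and let $F$ be the face of $Q$ maximizing $c$. Every vertex of $F$ maps to $x$ or $x'$. Perturbing $c$ slightly in the directions $\pm(x-x')$ shows that both images occur. Since the graph of $F$ is connected, one of its edges maps onto $[x,x']$. ∎

For Theorem 1.1 we need shorter descents when the wall is a polygon.

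**Lemma 3.3.** *Let $W$ be a polygon with $M=2^\rho$ edges. The inequalities of a door polytope can be ordered in polynomial time so that all descents have length $O(R\rho)$. For $\widehat W$ alone, the bound is $O(\rho)$.*

*Proof.* The rows of $A$ are the vertices of the polar polygon. Number them cyclically by $\mathbb Z_M$. The *level* of $r\in\mathbb Z_M$ is the least $l\ge0$ such that $M/2^l$ divides $r$. List the inequalities register by register. Within a register, list those of one sign and then those of the other, each by increasing level. Put the door inequalities last.

Each index leaves at most once in a descent. So door inequalities account for at most $2R$ pivots. A register that is not at an apex has at most four tight rows and accounts for at most four pivots.

Consider a register at an apex. Its tight rows are positive multiples of the vectors $(A_r,\pm1)$, with a fixed sign, and any three are independent. Suppose its row $j$, of level $l$, leaves. Since $j$ is dependent, $l\ge2$.

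Different registers use disjoint variables. So by Lemma 3.1, the basis contains exactly three rows $j,p,p'$ of this register, with $p,p'$ earlier than $j$, and the entering row $k$ belongs to this register too. By Lemma 3.1(a), no earlier point $A_r$ lies strictly on the same side of the line $A_pA_{p'}$ as $A_j$. Thus $p,p'$ are the cyclic neighbors of $j$ among the earlier rows:
$$\{p,p'\}=\{j-M/2^l,\ j+M/2^l\}.$$
Both have level below $l$.

The next leaving row of this register, if there is one, lies in $\{p,p',k\}$. If it has level $l$, then it is $k$, and the same argument gives $\{p,p'\}=\{k\pm M/2^l\}$. For $l\ge3$ this forces $k=j$, a contradiction. So the levels decrease strictly until they reach two, and the register accounts for at most $\rho$ pivots. ∎

Finally, we make paths monotone by taking a deformed product [2] with a Klee–Minty cube [18].

**Lemma 3.4.** *Let $Q$ be a simple $d$-polytope with $m$ facets and vertices $u',v'$, and let $K=\lceil d\log m\rceil$. One can construct in polynomial time a simple polytope $P$ with $m+2K$ facets, whose graph is the product of the graphs of $Q$ and the $K$-cube. One can also construct vertices $u,v$ above $u',v'$ and an objective uniquely maximized at $v$, such that the monotone distance from $u$ to $v$ is at most $2d_Q(u',v')+K$.*

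*Proof.* Scale the inequalities of $Q$ to be integral and define $\eta$ for them as above. Let $f$ be the sum of the $d$ slack functions that vanish at $v'$, with weights $\eta,\dots,\eta^d$. Then $f$ is uniquely minimized at $v'$. By the dominant term rule, it is nonconstant on every edge. Rescale it to take values in $[0,1]$. With $\zeta_0=f(x)$, define
$$P=\{(x,\zeta_1,\dots,\zeta_K): x\in Q,\ \ \zeta_{j-1}/3\le\zeta_j\le1-\zeta_{j-1}/3\text{ for }j\in[K]\}.$$
The two bounds on $\zeta_j$ never meet, so $P$ is simple and has the stated graph. We maximize $\zeta_K$.

Let $\beta\in\{0,1\}^K$ record which upper bounds are tight. For fixed $\beta$, the objective is a constant plus $(-1)^{|\beta|}3^{-K}f(x)$. For fixed $x$, induction on $K$ shows that it increases strictly along the reflected Gray code, from $(0,\dots,0)$ to $(0,\dots,0,1)$. So the unique maximizer is $v=(v',(0,\dots,0,1))$. Put $u=(u',(0,\dots,0))$.

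Follow a shortest path from $u'$ to $v'$. Whenever its next edge would decrease the objective, first advance once in the Gray code. This changes the parity of $|\beta|$ and makes that edge increasing. The code is long enough, since $Q$ has at most $m^d\le2^K$ vertices.

Once above $v'$, repeatedly take an improving edge in the smallest face of the cube containing the current vertex and $v$. This reaches $v$ in at most $K$ steps. ∎

## 4. Diameters

We now build a door system for a succinct graph $G$. We write $0$ and $1$ for the positions $w_0$ and $w_1$.

Take a circuit of size $O(S)$ that accepts $(X,Y)$ exactly when $X$ and $Y$ are equal or adjacent. By De Morgan's laws, we may assume that it consists of AND gates and binary OR gates applied to the input bits and their negations. By inserting AND gates with one input, we may assume that no OR gate feeds directly into another.

A **ring** has registers $X_1,\dots,X_q,Y_1,\dots,Y_q$, a mode register $\mu$, and one register for each gate. An input of a gate is **confirmed** if it is a literal made true by its register, or a gate whose register is at $1$. Being confirmed is a single condition. The registers have the following **working doors**.

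| Register | Working door |
|---|---|
| $X_k$ | $\mu=1$ and all gate registers are at $0$ |
| $Y_k$ | $\mu=0$ and all gate registers are at $0$ |
| $\mu$ | the register of the output gate is at $1$ |
| AND gate | all its inputs are confirmed |
| OR gate | two doors, each asking that one of its inputs is confirmed |

For a vertex $x$ of $G$, let $\langle x\rangle$ be the state of the ring with $X=x$ and all other registers at $0$.

**Lemma 4.1.** *If $x$ and $y$ are adjacent in $G$, then $O(S)$ jumps through working doors lead from $\langle x\rangle$ to $\langle y\rangle$. Conversely, a sequence of such jumps through Boolean states from $\langle s\rangle$ to $\langle t\rangle$ gives a walk from $s$ to $t$ in $G$, whose length is at most the number of jumps of $\mu$.*

*Proof.* Suppose that the circuit accepts $(X,Y)$ and all gate registers are at $0$. Set the registers of the true gates to $1$ in topological order, switch $\mu$, and reset them in reverse order. This changes only $\mu$. To go from $\langle x\rangle$ to $\langle y\rangle$, set $Y=y$, switch $\mu$, set $X=y$, switch $\mu$ back, and set $Y=0$.

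For the converse, observe that a gate whose register is at $1$ always evaluates to true on the current $(X,Y)$. Indeed, its register can move to $1$ only when suitable inputs are confirmed, and $(X,Y)$ can change only when all gate registers are at $0$.

Call $X$ the *current vertex* if $\mu=0$, and $Y$ otherwise. The current vertex changes only when $\mu$ jumps. At that moment the circuit accepts, so $X$ and $Y$ are equal or adjacent. ∎

Take $N=\rho+1$ rings, so that $R=O(S\rho)$. Since $W$ has at most $2^\rho$ vertices, $D\le2^{N-1}$. Every register of ring $i$, except those of the OR gates, receives as its second door the **master door**
$$\text{rings }1,\dots,i-2\text{ are in state }\langle s\rangle,\text{ and ring }i-1\text{ is in state }\langle t\rangle.$$
The master door of ring $1$ is always open. Each register now has exactly two doors. Put
$$\sigma_{\rm start}=(\langle s\rangle,\dots,\langle s\rangle,\langle s\rangle),\qquad\sigma_{\rm end}=(\langle s\rangle,\dots,\langle s\rangle,\langle t\rangle).$$

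**Lemma 4.2.** *From every state, Boolean or not, one can reach $\sigma_{\rm end}$ with $O(R\,d_G(s,t))$ jumps.*

*Proof.* For $i=1,\dots,N$, we bring the first $i$ rings to $(\langle s\rangle,\dots,\langle s\rangle,\langle t\rangle)$. At the start of round $i$, the master door of ring $i$ is open.

For each OR gate of ring $i$, use the master door to confirm one of its inputs, and then move the register of the OR gate to $0$. Next use the master door on the remaining registers to put ring $i$ in state $\langle t\rangle$. Finally, if $i>1$, move ring $i-1$ from $\langle t\rangle$ to $\langle s\rangle$ along a shortest path of $G$, using Lemma 4.1. Each round takes $O(S\,d_G(s,t))$ jumps. ∎

**Lemma 4.3.** *Consider a sequence of jumps through Boolean states from $\sigma_{\rm start}$ to $\sigma_{\rm end}$, in which each register jumps fewer than $2^{N-1}$ times. Then, during some interval, some ring passes between $\langle s\rangle$ and $\langle t\rangle$ while its master door stays closed.*

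*Proof.* Suppose not. Say that an interval has *type $i$* if the first $i$ rings are $(\langle s\rangle,\dots,\langle s\rangle)$ at one of its ends and $(\langle s\rangle,\dots,\langle s\rangle,\langle t\rangle)$ at the other.

During an interval of type $i\ge2$, the master door of ring $i$ is open at some moment. That moment splits the interval into two intervals of type $i-1$. The whole sequence has type $N$, so it splits into $2^{N-1}$ intervals of type $1$. Choose $k$ with $s_k\ne t_k$. Register $X_k$ of ring $1$ jumps in each of these intervals, a contradiction. ∎

*Proof of Theorem 1.6.* Let $P^0$ be the door polytope of this system. Perturb it to $Q$, using the order of Lemma 3.3 in the polygon case, and discard redundant inequalities. Let $u'$ and $v'$ be the vertices with bases $B_{x(\sigma_{\rm start})}$ and $B_{x(\sigma_{\rm end})}$. Apply Lemma 3.4 to obtain $P$, $u$, $v$ and the objective. All of this takes polynomial time.

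The polytope $Q$ has dimension $R(e+1)$ and at most $R(2M+2)$ facets. Since $e\le\rho$ and $\log M\le\rho$, we have $K=(S\rho)^{O(1)}$. This gives (a).

Lemmas 2.2 and 4.2 give $\operatorname{diam}(P^0)=O(R\,d_G(s,t))$. Descents have length $O(R\rho)$ in both cases of the definition of $\rho$. By Lemma 3.2, $\operatorname{diam}(Q)=O(R^2\rho\,d_G(s,t))$. Now Lemma 3.4 gives (b).

A path of length $\ell<D$ from $u$ to $v$ projects to $Q$, and then under $\pi$ to a walk of length at most $\ell$ on $P^0$. Lemma 2.3 turns this walk into a sequence of Boolean jumps, with at most $\ell<2^{N-1}$ jumps per register. Find an interval as in Lemma 4.3 by inspection. During that interval its ring uses only working doors, so Lemma 4.1 gives a walk between $s$ and $t$ of length at most $\ell$. This proves (c). ∎

## 5. Hardness

To an instance of length $n$ of an NP search problem we associate a succinct graph of size $S=n^{O(1)}$. Its vertices are $s$, $t$ and the candidate solutions. Its edges join each valid solution to both $s$ and $t$. If the instance is solvable, then $d_G(s,t)=2$. Every walk from $s$ to $t$ contains a solution. We may assume that $S$ is large.

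**Lemma 5.1.** *Fix $0<\varepsilon<1$. Given such an instance, a wall, and a sufficiently large power of two $M'\ge\kappa^{2/\varepsilon}$, one can construct an input to Short Path with $m\le\kappa M+2M'$ facets, in time polynomial in $M'$ and the size of the data. If the instance is solvable, the polytope satisfies the promise and the Hirsch bound. Every path from $u$ to $v$ of length less than $D$ yields a solution in polynomial time.*

*Proof.* Let $Z$ be the perturbed bipyramid over the polygon with vertices $(j,j^2)$, $j\in[M']$. By Lemmas 3.2 and 3.3, $Z$ is a simple $3$-polytope of diameter $O(\log M')$ with at least $M'$ vertices. By Euler's formula it has at least $M'/2$ facets, and by construction at most $2M'$.

Take the product of $Z$ with the polytope of Theorem 1.6. Pair $u$ and $v$ with one fixed vertex of $Z$, and add an objective uniquely maximized at that vertex. For a solvable instance, the diameter and the monotone distance are at most $2\kappa+O(\log M')$. This is less than $(M'/2)^\varepsilon\le m^\varepsilon$, and less than $M'/2-3\le m-d$. Paths project to the original factor, where Theorem 1.6(c) applies. ∎

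*Proof of Theorem 1.1.* Let the wall be the polygon with vertices $(j,j^2)$, $j\in[M]$, with opposite vertices marked, so that $D=M/2$. Take $M=2^{\lceil a\log S\rceil}$, with the constant $a$ large enough that $\kappa\le M^{\varepsilon/2}$. Apply Lemma 5.1 with $M'=M$. Then $m\le3M^{1+\varepsilon/2}$, and so $m^{1-\varepsilon}\le3M^{1-\varepsilon/2}<D$. ∎

For Theorem 1.2(a), we bound the encoding length of an arbitrary wall using the following result of Basu, Pollack and Roy [4]. Consider finitely many integer polynomials in $k$ variables, of degree at most $e\ge2$, with coefficients of bit length at most $\tau$. If they are simultaneously positive at some real point, then they are so at a rational point whose coordinates have bit length $\tau e^{O(k)}$.

**Lemma 5.2.** *If the polynomial Hirsch conjecture is false, then for every $k$ there are walls with $M$ arbitrarily large, $D\ge M^k$, and encoding length at most $2^{M^3}$.*

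*Proof.* The largest diameter for a given dimension and number of facets is attained by a simple polytope [19]. So there are simple polytopes $\{y\in\mathbb R^e:Ay\le\mathbf 1\}$ with $M$ arbitrarily large and diameter at least $M^k$. A small perturbation preserves the graph and makes all maximal minors of $A$ and $(A\,|\,\mathbf 1)$ nonzero.

The signs of these minors determine the feasible bases, and hence the graph. They also determine boundedness, which holds when every vertex has $e$ neighbors. By the quoted result, some rational matrix with entries of bit length $e^{O(Me)}=2^{O(M^2\log M)}$ has the same signs. ∎

**Remark 5.3.** An unbounded counterexample suffices as well. Given a pointed polyhedron with $M$ facets, bound it by one inequality that is slack at all its vertices. Send each new vertex to the endpoint of its ray. Adjacent vertices then map into a common face of dimension at most two, whose diameter is at most $M$. So bounding the polyhedron reduces its diameter by a factor of at most $M$.

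*Proof of Theorem 1.2 and Corollary 1.3.* Apply Lemma 5.1 with the least admissible $M'$. Then $m\le(SM)^b$, where $b$ depends only on $\varepsilon$.

For (b), take a wall with at most $S$ facets and $D\ge S^k$, where $k>2bC$. Then $m^C<D$, and the reduction runs in polynomial time.

For (a), take a wall from Lemma 5.2 and consider instances of length $n=M^{\lceil3/\gamma\rceil}$. Then $m\le M^{b'}$, where $b'$ depends on $\varepsilon$, $\gamma$ and the search problem, but not on $k$. Choose $k>b'C$, so that $m^C<D$. The wall has encoding length at most $2^{n^\gamma}$, and we hardwire it into the circuit. Constructing the polytope, running the assumed algorithm up to its time bound, and decoding its path then take size $2^{O(n^\gamma)}$. Since $M$ can be arbitrarily large, this works for infinitely many $n$.

A polynomial time pivot rule that takes at most $m^C$ pivots solves $(\varepsilon,C)$-Short Path. So the corollary follows from (a). ∎

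For Theorem 1.4 we must replace a directed graph by an undirected one. We combine Savitch's recursion [23] with Bennett's method of undoing a computation [5].

**Lemma 5.4.** *Given a reachability instance of size $n\ge2$ with length bound $k\le n^{2+\log n}$, one can construct in polynomial time a succinct graph $G$ with vertices $s',t'$ and the following properties. For a yes-instance, $d_G(s',t')\le64n^3k$. For a no-instance, $s'$ and $t'$ lie in different components.*

*Proof.* A *label* is a pair $(x,i)$, where $x$ is a vertex of the directed graph and $0\le i\le k$. A *transition* keeps a label fixed, or changes $(x,i)$ to $(x',i+1)$ along an arc. Put $J=\max(1,\lceil\log_nk\rceil)$, so that $J\le3+\log n$.

A vertex of $G$ stores, for each level $j\in[J]$, a list of labels $c^j_0,\dots,c^j_n$ and $n$ flags. Its edges are the following reversible changes.

- If all flags of a level are off, the list of that level may be replaced.
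- Flag $i$ of level $1$ may be switched if there is a transition from $c^1_{i-1}$ to $c^1_i$.
- Flag $i$ of level $j>1$ may be switched if all flags of level $j-1$ are on and $(c^{j-1}_0,c^{j-1}_n)=(c^j_{i-1},c^j_i)$.

Let $s'$ be any vertex with all flags off. Add a vertex $t'$ adjacent to each vertex in which all flags of level $J$ are on and the list of level $J$ runs from $(s,0)$ to a label of $t$.

Consider a walk from $s'$ before it visits $t'$. By induction along the walk, whenever flag $i$ of level $j$ is on, transitions lead from $c^j_{i-1}$ to $c^j_i$. This proves the claim for no-instances.

Conversely, suppose that $n^{j-1}$ transitions lead from $c^j_{i-1}$ to $c^j_i$ and all lower flags are off. To switch this flag, write a suitable list at level $j-1$, turn its flags on recursively, switch the flag, and turn the lower flags off again. The cost satisfies $C_1=1$ and $C_j\le2+2nC_{j-1}\le4nC_{j-1}$. For a yes-instance it follows that
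$$d_G(s',t')\le2+nC_J\le(4n)^J\le64n^2\cdot nk.\qquad∎$$

*Proof of Theorem 1.4.* For each large $n$, hardwire a wall of encoding length at most $n$ with $D=\Delta(n)$. By [17], $\Delta(n)\le n^{2+\log n}$, so Lemma 5.4 applies. Use its graph in Theorem 1.6, where now $\kappa=n^{O(1)}$, and put $k'=64\kappa n^3k$. For a large enough absolute constant $a$, the bound $k\le\Delta(n)/n^a$ gives $k'<D$.

For a yes-instance, the distance from $u$ to $v$, the monotone distance and the diameter are all at most $k'$. For a no-instance, all three are at least $D$, by Theorem 1.6(c). ∎

*Proof of Corollary 1.5.* If $\Delta$ is polynomially bounded, then paths are certificates of polynomial size. So statement 1 implies statements 2 and 3, and each of these implies statement 4.

Suppose that Distance or Diameter is in $\Sigma_j^p$, while $\Delta$ is not polynomially bounded. Take any machine using linear space. On inputs of length $n$, it has at most $2^{cn}$ configurations, and its transitions are described by a circuit of size $n^{O(1)}$.

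For each $k>a$ there are arbitrarily large $L$ with $\Delta(L)\ge L^k$. Put $n=\lfloor(k-a)(\log L)/c\rfloor$. After padding the circuit to size $L$, acceptance is an instance of $T$-Reachability, because $2^{cn}\le\Delta(L)/L^a$. By Theorem 1.4, it is decided by $\Sigma_j^p$-oracle circuits of size $L^b$, with $b$ independent of $k$. For any $\gamma>0$, a large enough $k$ gives $L^b<2^{\gamma n}$ for infinitely many $n$. This contradicts the assumption. ∎

## 6. Conclusion

Rock extensions have small diameter, and short paths on them can be found efficiently [6]. Our polytopes are made simple by the same mechanism and also have small diameter, yet short paths on them encode solutions of arbitrary search problems. Polytopes of large diameter thus affect the simplex method even on instances where the diameter is small.

Two stronger promises remain open. We guarantee a short monotone path from the given starting vertex, and it is natural to ask for one from every vertex. It would also be interesting to know whether finding a path of polynomial length stays hard when every face has small diameter. That would require a source of hardness other than a long wall.

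## References

1. I. Adler, C. Papadimitriou, A. Rubinstein, *On simplex pivoting rules and complexity theory*, IPCO 2014.
2. N. Amenta, G. M. Ziegler, *Deformed products and maximal shadows of polytopes*, Contemp. Math. 223 (1999).
3. J. Baligács, Y. Disser, N. Mosis, *Finding the sink of an acyclic unique sink orientation takes superpolynomial time*, arXiv:2612.37748. The disproof is cited there as [Ope26b].
4. S. Basu, R. Pollack, M.-F. Roy, *On the combinatorial and algebraic complexity of quantifier elimination*, J. ACM 43 (1996).
5. C. H. Bennett, *Time/space trade-offs for reversible computation*, SIAM J. Comput. 18 (1989).
6. A. E. Black, R. Steiner, *Finding short paths on simple polytopes*, arXiv:2603.05482.
7. J. Cardinal, R. Steiner, *Inapproximability of shortest paths on perfect matching polytopes*, arXiv:2210.14608.
8. J. A. De Loera, S. Kafer, L. Sanità, *Pivot rules for circuit-augmentation algorithms in linear optimization*, SIAM J. Optim. 32 (2022).
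9. J. A. De Loera, J. Rambau, F. Santos, *Triangulations*, Springer, 2010.
10. Y. Disser, M. Skutella, *The simplex algorithm is NP-mighty*, SODA 2015.
11. J. Dorfer, *Flip distance between triangulations of convex polygons is NP-complete*, arXiv:2602.22874.
12. J. Fearnley, R. Savani, *The complexity of the simplex method*, STOC 2015.
13. A. M. Frieze, S.-H. Teng, *On the complexity of computing the diameter of a polytope*, Comput. Complexity 4 (1994).
14. R. A. Hearn, E. D. Demaine, *PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation*, Theoret. Comput. Sci. 343 (2005).
15. V. Kaibel, K. Kukharenko, *Rock extensions with linear diameters*, SIAM J. Discrete Math. 38 (2024).
16. V. Kaibel, M. E. Pfetsch, *Some algorithmic problems in polytope theory*, in Algebra, Geometry and Software Systems, Springer, 2003.
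17. G. Kalai, D. J. Kleitman, *A quasi-polynomial bound for the diameter of graphs of polyhedra*, Bull. Amer. Math. Soc. 26 (1992).
18. V. Klee, G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, 1972.
19. V. Klee, D. W. Walkup, *The $d$-step conjecture for polyhedra of dimension $d<6$*, Acta Math. 117 (1967).
20. A. Klivans, D. van Melkebeek, *Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses*, SIAM J. Comput. 31 (2002).
21. L. Sanità, *The diameter of the fractional matching polytope and its hardness implications*, FOCS 2018.
22. F. Santos, *A counterexample to the Hirsch conjecture*, Ann. of Math. 176 (2012).
23. W. J. Savitch, *Relationships between nondeterministic and deterministic tape complexities*, J. Comput. System Sci. 4 (1970).
24. L. Wulf, *Computing the polytope diameter is even harder than NP-hard (already for perfect matchings)*, FOCS 2025.
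25. *Inapproximability of distance and diameter for perfect matching polytopes*, arXiv:2612.22761.
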